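\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_S}
\DeclareMathOperator{\clip}{clip}

\title{\LARGE\bf Early-Stopped Gradient Descent Is Spatially Adaptive:\\
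Optimal Rates beyond the Neural Tangent Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks beat kernel methods on targets whose regularity varies from place to place, but the known rates on Besov classes concern global minimizers of a nonconvex loss. We show that gradient descent with early stopping attains these rates. The network has one hidden layer of $m\le n$ units of tanh type and fixed output weights. It is trained on $n$ samples in dimension $d$, without penalty or injected noise, from a saturated random initialization that does not depend on the data. The stopping time minimizes a bound computed from the training set. For bounded targets in $B^s_{p,\infty}$, the excess population loss is at most $n^{-2s/(2s+d)}+m^{-s\min(p,2)/d}$, up to logarithms. This holds for all $p\ge1$ and all $s$ below any prescribed limit, and the algorithm knows neither $s$ nor $p$. When $p<2$ and $s>d/2$, an underparameterized network thus reaches the minimax rate, which every linear estimator misses by a power of $n$. The same method gives the minimax rate on the variation space for ReLU networks with weight normalization.
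\end{abstract}

\section{Introduction}
When should the training of a neural network (NN) be stopped, and how small is the population loss at that time? Martin Xavier, Chamoin, Jerray and Fribourg \cite{MCJF} ask this for a network of moderate width that imitates a model predictive controller (MPC). Using the neural tangent kernel (NTK) \cite{JGH} and Rademacher complexity, they bound the population loss after one step of gradient descent (GD). Their bound retains all the initial error orthogonal to one eigenvector of the NTK, so in general it does not approach the best possible loss as the sample grows.

Following the initial NTK for more steps does not settle the question. With a fixed kernel and a fixed stopping time, the trained function is linear in the labels. Linear estimators are suboptimal on functions that are smooth in most places and irregular in a few \cite{DJ}. Control laws are often of this kind: a constrained linear MPC law is piecewise affine \cite{BMDP}. The Besov spaces $B^s_{p,q}$ with $p<2$ are the standard model for such functions. Least squares over suitable classes of NNs is nearly optimal on them \cite{Suzuki,ZW}, which is a leading explanation of the advantage of NNs over kernels. But these results do not say whether GD can find such a network.

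We prove that it can. We keep the architecture and the training rule of \cite{MCJF}, and choose the initialization and the scale of the inputs so that every neuron starts in the saturated part of its activation. As in \cite{MCJF}, the stopping time is chosen by means of the training error plus a complexity term. With $n$ samples in dimension $d$ and $m\le n$ neurons, the excess population loss is then at most
\[
n^{-\frac{2s}{2s+d}}+m^{-\frac{s}{d}\min(p,2)}
\]
up to logarithms, for every bounded target in $B^s_{p,\infty}$ (Theorem~\ref{th:main}). The first term is the minimax rate. A single training run serves all $p\geq 1$ and all $s$ up to a prescribed limit, and it takes polynomially many steps.

\subsection*{Comparison with related work}
Optimal stopping rules for kernel GD are given in \cite{RWY}. Optimal rates for NNs in the kernel regime are proved in \cite{NM23,YL,ZWLYZ}. Stopping rules based on the training set appear in \cite{NM26,HBBF}. The optimal rates in this line of work concern smoothness classes on which linear estimators are already optimal.

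Rates that no linear estimator attains are proved for exact minimizers of a constrained or penalized loss, on Besov classes \cite{Suzuki,ZW} and on the ReLU variation space \cite{PN}. Pointwise guarantees for a network estimator are given in \cite{BS}. For gradient methods, \cite{SA} beats linear estimators in a teacher--student model by adding noise and a penalty, and \cite{DLS} treats polynomials of a few directions in high dimension. The closest result is \cite{QZSSW}. It gives the rate $n^{-4/5}$ in dimension one for stable minima of GD, under the assumption that they fit the data well enough. To our knowledge, Theorem~\ref{th:main} is the first proof that GD on an NN attains the Besov rates for $p<2$ with no assumption on the outcome of training.

Several ingredients are known. Reparameterized GD is a form of mirror descent \cite{AW}. Early-stopped mirror descent is compared with penalized estimators in \cite{VKR}, and related dynamics are studied in \cite{ORXYY}. Letting the masses of neurons move faster than their positions is an idea of \cite{Chizat}. Our noise bound uses a projection argument from the theory of the Lasso \cite{DHL}. The approximation step follows \cite{HR,JSW}. We add three things: saturated neurons give an ordinary network these dynamics; the complexity of the noisy path can be controlled for the logarithmic mirror map that results; and one concave profile of initial amplitudes suits all smoothness levels at once.

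\section{Preliminaries}
\subsection*{Notation}
We write $[m]=\{1,\dots,m\}$, $t_+=\max(t,0)$ and $\ell=\log n$. The function $\clip f$ is $f$ truncated to $[-1,1]$. Functions are identified with their vectors of values on the sample $S$ when needed, and $\ip{f}{g}=\frac1n\sum_if(\bz_i)g(\bz_i)$. The associated norm is $\|\cdot\|_S$, and $\|\cdot\|_{\D}$ is the $L^2$ norm under the input distribution.

Constants $C,c>0$ may depend on the fixed parameters $d,\bar s,s,p,B,\sigma,R,\zeta$ introduced below, but not on $n$ or $m$. We write $X\lesssim Y$ for $X\le C\ell^CY$. Throughout, $n$ exceeds such a constant. \emph{With high probability} (w.h.p.) means with probability at least $1-Cn^{-2}$.

\subsection{Gradient descent and training error}
The sample $S=\{(\bz_i,y_i)\}_{i=1}^n$ consists of independent draws from a distribution $\D$. The input $\bz\in[0,1]^d$ has a density bounded by $B$, and
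\[
y=f^*(\bz)+\xi,\qquad |f^*|\le1,\qquad \E[e^{t\xi}\mid\bz]\le e^{\sigma^2t^2/2}
\]
for all $t\in\R$. The empirical loss is $L_S[f]=\|\by-f\|_S^2$ and the population loss is $L_{\D}[f]=\E(y-f(\bz))^2$. Hence $L_{\D}[f]-L_{\D}[f^*]=\|f-f^*\|_{\D}^2$.

The network takes inputs of norm one. To produce them, we append a constant $\rho>0$, normalize, and add a coordinate for the bias:
\[
\iota(\bz)=\frac{(\bz,\rho)}{\sqrt{\|\bz\|^2+\rho^2}},\qquad
\bx(\bz)=\frac{(\iota(\bz),1)}{\sqrt2}.
\]
With fixed signs $a_r=\pm1$ and a constant $\mu>0$, the network and the GD step are
\begin{align}
f(\bW,\bz)&=\frac1\mu\sum_{r=1}^m a_r\,\zeta\big(\bw_r^\top\bx(\bz)\big),\label{eq:net}\\
\bW(k+1)&=\bW(k)-\frac\eta2\,\nabla_{\bW}L_S[f(\bW(k),\cdot)].\label{eq:gd}
\end{align}
We write $f_k=f(\bW(k),\cdot)$. The activation $\zeta$ is $C^1$ and satisfies
\begin{equation}\label{eq:tail}
\zeta'(t)=e^t\big(1+O(e^t)\big)\quad\text{as }t\to-\infty.
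\end{equation}
This holds for ELU, softplus and the logistic function. It also covers $\tanh$. Indeed, our signs sum to zero, so a $\tanh$ network with parameters $(\bW/2,2\mu,\eta/4)$ produces the same functions $f_k$ as a logistic network with parameters $(\bW,\mu,\eta)$.

\subsection{Local complexity and generalization error}
Let $g_1,\dots,g_m$ be bounded functions and let $\kappa_1,\dots,\kappa_m>0$ be \emph{costs}. They are independent of $S$, and $m\le n^d$. For $\beta\in\R^m$, put
\[
g_\beta=\sum_r\beta_rg_r,\qquad \|\beta\|_\kappa=\sum_r\kappa_r|\beta_r|.
\]

\begin{definition}\label{def:adm}
A \emph{model} $(I,\lambda)$ is a nonempty set $I\subset[m]$ together with a number $\lambda>0$. It is \emph{admissible} if, for every $r\in[m]$, some $g_r'\in\operatorname{span}\{g_i:i\in I\}$ satisfies
\[
\max\big(\|g_r-g_r'\|_S,\ \|g_r-g_r'\|_{\D}\big)\le\lambda\kappa_r.
\]
We associate with it $\nu=\ell\sqrt{|I|/n}$ and $\theta=\ell^2\lambda/\sqrt n$.
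\end{definition}

\begin{proposition}\label{prop:stat}
Fix at most $n$ models, independently of $S$. W.h.p., each admissible one satisfies the following, for all $\beta\in\R^m$ and all $g\in g_\beta+\R f^*$:
\begin{align}
|\ip{\bxi}{g}|&\le\tfrac14\big(\nu\|g\|_S+\theta\|\beta\|_\kappa\big),\label{eq:noise}\\
\|\clip g_\beta-f^*\|_{\D}^2&\le C\big(\|g_\beta-f^*\|_S^2+\nu^2+\theta\|\beta\|_\kappa\big).\label{eq:pop}
\end{align}
\end{proposition}
\begin{proof} This is proved in Section~\ref{app:stat}. \end{proof}
When the $\xi_i$ are random signs, \eqref{eq:noise} bounds a local Rademacher complexity.

\subsection{Besov classes}
Let $\varphi$ be a Schwartz function on $\R^d$ whose Fourier transform is $1$ on the unit ball and vanishes outside the ball of radius $2$. Put $\varphi_j=2^{jd}\varphi(2^j\cdot)$, $\Delta_0F=\varphi*F$, and $\Delta_jF=(\varphi_j-\varphi_{j-1})*F$ for $j\ge1$. For $s>0$ and $1\le p\le\infty$, we write $f^*\in\mathcal B^s_p(R)$ if $|f^*|\le1$ and $f^*$ is the restriction to $[0,1]^d$ of a function $F$ with
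\[
\|F\|_\infty+\sup_{j\ge0}2^{js}\|\Delta_jF\|_{L^p(\R^d)}\le R.
\]
The supremum is the norm of $B^s_{p,\infty}$, the largest of the spaces $B^s_{p,q}$. These classes contain the bounded H\"older functions ($p=\infty$), Sobolev functions ($p=2$) and functions of bounded variation ($s=p=1$).

\subsection{Sketch of the method}
A saturated neuron computes, up to an additive constant, a Gaussian bump $a_rc_rg_r$ of amplitude $c_r>0$. For large $\rho$ and small $\eta$, GD leaves the shape $g_r$ almost unchanged, and in the time $t=\eta k$,
\[
\frac{d}{dt}\,\frac1{c_r}\approx-a_r\ip{\by-f}{g_r}.
\]
So a neuron stays silent until its accumulated correlation with the error approaches its cost $\kappa_r=1/c_r(0)$. Then it grows quickly. Narrow bumps wake up only where the target needs them.

Proposition~\ref{prop:dyn} makes this precise. Theorem~\ref{th:omega} bounds the population loss by a computable quantity $\Omega_k$. Theorem~\ref{th:oracle} shows that the network at time $t$ competes with every $g_\beta$, at a price of order $\|\beta\|_\kappa/t$. Finally, the costs are chosen so that each smoothness $s$ has a time at which this price is optimal.

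\section{Upper Bound on the Population Loss at the Stopping Time}
Fix an upper limit $\bar s\ge1$ on the smoothness and an even width $m$ with $\ell^{3d+3}\le m\le n$. Take any
\begin{equation}\label{eq:par}
\rho\ge n^{C_0},\qquad 0<\mu\le n^{-C_0},\qquad 0<\eta\le n^{-C_0},
\end{equation}
where $C_0=C_0(d,\bar s)$ is chosen in Section~\ref{app:dyn}. Define a nondecreasing function $K$ on $[1,n]$ by $K(n^x)=n^{3+\Psi(x)}$, where
\begin{equation}\label{eq:Psi}
\Psi(x)=\int_0^x\min\Big\{\bar s,\ \Big(\frac1{2t}-1\Big)_+\Big\}\,dt.
\end{equation}

\begin{definition}[Initialization]\label{def:init}
The neurons come in pairs with equal initial weights and opposite signs. The pairs are divided into levels $j=j_0,\dots,J$, where $j_0=\lceil\log_2\ell\rceil$. Put $h_j=2^{-j}$ and $N_j=2^{jd}$. Level $j$ receives $\lceil N_j\ell^{2d+2}\rceil$ pairs. The level $J$ is the last that fits within the width $m$, and it also receives the remaining pairs.

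Each pair draws an independent center $\bu_r$, uniform on $Q=[-1,2]^d$. For a neuron $r$ of level $j$, let $\kappa_r=K(N_j)/\sqrt{N_j}$ and
\[
\bw_r(0)=\sqrt2\,\Big(\frac{\rho^2}{h_j^2}\,\iota(\bu_r),\ \log\frac{\mu}{\kappa_r}-\frac{\rho^2}{h_j^2}\Big).
\]
Its shape and its amplitude are
\[
g_r(\bz)=e^{-\|\bz-\bu_r\|^2/(2h_j^2)},\qquad
c_r(k)=\mu^{-1}e^{\bw_r(k)^\top\bx(\bu_r)}.
\]
\end{definition}
By construction, $c_r(0)=1/\kappa_r\le 1$ and $N_J\ell^{2d+2}\le m\lesssim N_J$.

\begin{definition}[Stopping rule]\label{def:stop}
Let $I_j$ be the set of neurons of level at most $j$. Let $\lambda_j=\ell/K(N_j)$ for $j<J$, and $\lambda_J=1/(nK(n))$. Let $\nu_j,\theta_j$ be associated with $(I_j,\lambda_j)$ as in Definition~\ref{def:adm}. Put
\begin{gather*}
G_k=\sum_r\kappa_rc_r(k),\qquad \Gamma_k=\min_j\big(\nu_j^2+\theta_jG_k\big),\\
\Omega_k=L_S[f_k]+\Gamma_k,\qquad k_j=\Big\lfloor\frac1{2\eta\theta_j}\Big\rfloor.
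\end{gather*}
The stopping time $\hat k$ minimizes $\Omega_k$ over the checkpoints $k_{j_0},\dots,k_J$. The output is $\hat f=\clip f_{\hat k}$.
\end{definition}
The algorithm does not use $s$, $p$, $R$, $B$ or $\sigma$. For every $j$ we have $\theta_jm\le1/n\le\nu_j^2$.

The models $(I_j,\lambda_j)$ are all admissible w.h.p. Indeed, a neuron of level $i$ has $\|g_r\|_{\D}^2\le C/N_i$. Since $N_i\le n/\ell^2$, Bernstein's inequality gives $\|g_r\|_S^2\le C/N_i$ for all neurons w.h.p. We may therefore take $g_r'=g_r$ if $i\le j$, and $g_r'=0$ if $i>j$.

To describe the training, we use
\[
\bar f_k=\sum_ra_rc_r(k)g_r,\quad \bv_k=\by-\bar f_k,\quad \bV_k=\eta\sum_{l<k}\bv_l.
\]

\begin{proposition}\label{prop:dyn}
Suppose that $\|\by\|_S\le n$. For all $k\le\max_jk_j$ and $r\in[m]$:
\begin{align}
\|f_k-\bar f_k\|_\infty&\le n^{-3},\label{eq:close}\\
\|\bv_k\|_S^2&\le\min_{l\le k}\|\bv_l\|_S^2+n^{-3},\label{eq:mono}\\
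|\ip{\bV_k}{g_r}|&\le2\kappa_r,\label{eq:dual}\\
G_k&\le\ip{\bV_k}{\bar f_k}+2m,\label{eq:norm}\\
\eta\sum_{l<k}\ip{\bv_l}{\bar f_l}&\ge-2m.\label{eq:energy}
\end{align}
\end{proposition}
\begin{proof} This is proved in Section~\ref{app:dyn}. \end{proof}

From now on we work on the event that $\|\by\|_S\le n$ and that all the models are admissible and satisfy \eqref{eq:noise} and \eqref{eq:pop}. This event holds w.h.p. Put
\[
E_k=\|\bar f_k-f^*\|_S^2+\Gamma_k.
\]

\begin{theorem}[Upper bound on $L_{\D}$]\label{th:omega}
For all $k\le\max_jk_j$,
\begin{gather*}
L_{\D}[\clip f_k]-L_{\D}[f^*]\le CE_k,\\
\tfrac13E_k\le\Omega_k-L_S[f^*]\le2E_k.
\end{gather*}
In particular, $E_{\hat k}\le6\min_jE_{k_j}$.
\end{theorem}
\begin{proof}
We have $\bar f_k=g_\beta$ with $\|\beta\|_\kappa=G_k$. Use the model that attains the minimum in $\Gamma_k$, and note that $E_k\ge1/n$. The first inequality follows from \eqref{eq:pop} and \eqref{eq:close}.

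Since $\bv_0=\by$, \eqref{eq:mono} gives $\|\bv_k\|_S\le n+1$. With \eqref{eq:close}, we get
\[
\Omega_k-L_S[f^*]=E_k-2\ip{\bxi}{\bar f_k-f^*}+O(n^{-2}).
\]
By \eqref{eq:noise}, the middle term is at most $E_k/2$ in absolute value. This proves the second line. The last claim follows because $L_S[f^*]$ does not depend on $k$.
\end{proof}

The next theorem controls the error and the complexity together, although training minimizes $L_S$ alone.

\begin{theorem}[Upper bound at the checkpoints]\label{th:oracle}
For every $j$ and every $\beta\in\R^m$,
\[
E_{k_j}\le C\big(\|g_\beta-f^*\|_S^2+\nu_j^2+\theta_j\|\beta\|_\kappa\big).
\]
\end{theorem}
\begin{proof}
Write $\theta=\theta_j$ and $t=\eta k_j$, so that $\frac14\le\theta t\le\frac12$. Put
\begin{gather*}
A=\|\beta\|_\kappa+m,\qquad \omega=\nu_j+\|g_\beta-f^*\|_S,\\
d_k=\|\bar f_k-g_\beta\|_S,\qquad Z_k=\theta(G_k+A).
\end{gather*}
Let $\bxi'=\by-g_\beta$. Then $\bv_k=\bxi'-(\bar f_k-g_\beta)$, and \eqref{eq:noise} gives
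\begin{equation}\label{eq:xi}
|\ip{\bxi'}{\bar f_k-g_\beta}|\le\omega d_k+Z_k.
\end{equation}
Let $X$ and $Y$ be the averages of $d_k^2$ and $Z_k$ over $0\le k<k_j$.

\emph{The error.} By \eqref{eq:dual}, $|\ip{\bV_k}{g_\beta}|\le2\|\beta\|_\kappa$. With \eqref{eq:energy}, this yields
$\eta\sum_{k<k_j}\ip{\bv_k}{g_\beta-\bar f_k}\le2A$.
By \eqref{eq:xi}, each inner product in this sum is at least $d_k^2-\omega d_k-Z_k$. Dividing by $t$,
\begin{equation}\label{eq:X}
X\le8\theta A+\omega\sqrt X+Y.
\end{equation}

\emph{The complexity.} By \eqref{eq:norm} and \eqref{eq:dual},
$G_k+A\le3A+\ip{\bV_k}{\bar f_k-g_\beta}$.
Substitute $\bV_k=\eta k\bxi'-\eta\sum_{l<k}(\bar f_l-g_\beta)$ and use \eqref{eq:xi}. For $k\le k_j$, we obtain
\[
Z_k\le3\theta A+\theta t(\omega d_k+Z_k)+\theta\eta\,d_k\sum_{l<k}d_l.
\]
Since $\theta t\le\frac12$, it follows that
\begin{equation}\label{eq:Z}
Z_k\le6\theta A+\omega d_k+2\theta\eta\,d_k\sum_{l<k}d_l.
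\end{equation}
Now $2\sum_{l<k<k_j}d_kd_l\le k_j^2X$. Averaging \eqref{eq:Z} therefore gives
\[
Y\le6\theta A+\omega\sqrt X+X/2.
\]
With \eqref{eq:X}, we get $X\le56\theta A+16\omega^2$, and then $Y\le C(\theta A+\omega^2)$.

\emph{The last step.} Write $d_*=d_{k_j}$ and $Z_*=Z_{k_j}$. We have
\[
\|\bv_k\|_S^2=\|\bxi'\|_S^2+d_k^2-2\ip{\bxi'}{\bar f_k-g_\beta}.
\]
By \eqref{eq:mono}, the value at $k_j$ exceeds the average of the earlier values by at most $n^{-3}$. So \eqref{eq:xi} and \eqref{eq:Z} give
\begin{align*}
d_*^2&\le X+2\omega\sqrt X+2Y+2\omega d_*+2Z_*+n^{-3},\\
Z_*&\le6\theta A+\omega d_*+d_*\sqrt X.
\end{align*}
Hence $d_*^2+Z_*\le C(\theta A+\omega^2)$. The theorem follows from $\Gamma_{k_j}\le\nu_j^2+Z_*$ and $\theta m\le\nu_j^2$.
\end{proof}

It remains to choose $j$ and $\beta$ for a given target. This leads to the main theorem.

\begin{theorem}\label{th:main}
Let $0<s\le\bar s$, $1\le p\le\infty$ and $f^*\in\mathcal B^s_p(R)$. Train the network \eqref{eq:net} by \eqref{eq:gd}, with the parameters \eqref{eq:par}, the initialization of Definition~\ref{def:init} and the stopping rule of Definition~\ref{def:stop}. With probability at least $1-1/n$ over the sample and the initialization,
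\begin{equation}\label{eq:main}
L_{\D}[\hat f]-L_{\D}[f^*]\lesssim n^{-\frac{2s}{2s+d}}+m^{-\frac sd\min(p,2)}.
\end{equation}
The same bound holds for $\clip f_{k_j}$, where $j$ is the first level with $N_j\ge n^{d/(2s+d)}$, or $j=J$ if there is none.
\end{theorem}
\begin{proof} This is proved in Section~\ref{app:main}. \end{proof}

\begin{remark}[Optimality and width]
For uniform inputs and Gaussian noise, no estimator beats $n^{-2s/(2s+d)}$, even on H\"older functions \cite{Stone}. The second term of \eqref{eq:main} is no larger than the first once
\[
m\ge n^{\frac{2d}{(2s+d)\min(p,2)}}.
\]
This exponent is less than $1$ whenever $s>d(1/p-1/2)_+$. In that range, the minimax rate is reached by an underparameterized network.
\end{remark}

\begin{remark}[Why one initialization suffices]
If $s\ge d/2$ were known, the natural choice would be $K(N)$ proportional to $N^{s/d-1/2}$. The concave function \eqref{eq:Psi} has the slope $s/d-1/2$ at the point $x=d/(2s+d)$, which corresponds to the optimal resolution for that $s$. It lies below each of its tangents, so it is at least as good as each of these choices, at the appropriate time.
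\end{remark}

A fixed kernel cannot give \eqref{eq:main}. Call an estimator \emph{linear} if it has the form $\sum_iy_i\phi_i$, where the functions $\phi_i$ depend only on the inputs and on independent randomness. This includes GD with any fixed NTK, started from the zero function and stopped at a time that does not depend on the labels. The following bound is classical in substance \cite{DJ,Suzuki}.

\begin{proposition}\label{prop:lin}
Let the inputs be uniform and the noise standard Gaussian. Put $s'=(s-d/p)_++d/2$. Every linear estimator $\tilde f$ satisfies
\[
\sup_{f^*\in\mathcal B^s_p(R)}\E\|\tilde f-f^*\|_{\D}^2\ge c\,n^{-\frac{2s'}{2s'+d}}.
\]
If $p<2$ and $s>d/2$, then $s'<s$.
\end{proposition}
\begin{proof} A short proof is recalled in Section~\ref{app:lin}. \end{proof}

\subsection*{ReLU case}
ReLU does not satisfy \eqref{eq:tail}, but weight normalization with a logarithmic gain \cite{SK} produces the same dynamics. Let the inputs $\bx$ now lie on the unit sphere of $\R^{d+1}$, with a density at most $B$ with respect to the uniform distribution. Consider
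\[
f(\bx)=\sum_{r=1}^ma_r\,e^{b_r}\big(\bw_r^\top\bx/\|\bw_r\|\big)_+,
\]
with $m$ even and $\ell^4\le m\le n^d$. All the $b_r$ and $\bw_r$ are trained by \eqref{eq:gd}, with any value in $[0,1]$ for the derivative of ReLU at $0$. The neurons are paired as before. Each pair draws $\bw_r(0)$ from $\mathcal N(\boldsymbol 0,\rho^2\boldsymbol I)$, and $e^{b_r(0)}=1/(nm)$. The numbers $\rho$ and $\eta$ satisfy \eqref{eq:par}.

Put $c_r=e^{b_r}$ and $\kappa_r=nm$. For $\ell^3\le2^j\le\min(n,m/2)$, let $I_j$ consist of the first $2^j$ pairs, and let
\[
\delta_j=(\ell^22^{-j})^{1/d},\qquad \lambda_j=\ell\,\delta_j^{3/2}/(nm).
\]
Define $\hat f$ as in Definition~\ref{def:stop}, with these models.

\begin{theorem}\label{th:relu}
Let $f^*(\bx)=\int(\bu^\top\bx)_+\,d\pi(\bu)$, where $\pi$ is a signed measure on the sphere of total variation at most $R$, and suppose $|f^*|\le1$. With probability at least $1-1/n$,
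\[
L_{\D}[\hat f]-L_{\D}[f^*]\lesssim n^{-\frac{d+3}{2d+3}}+m^{-3/d}.
\]
\end{theorem}
\begin{proof} This is proved in Section~\ref{app:relu}. \end{proof}
For the corresponding class on a ball of $\R^d$, Parhi and Nowak \cite{PN} show that the first term is the minimax rate. They attain it, up to logarithms, with a global minimizer, and show that linear estimators cannot beat $n^{-3/(d+3)}$.

\begin{example}
Table~\ref{tab:ex} gives three instances of Theorem~\ref{th:main} and Proposition~\ref{prop:lin}, all with $p=1$. The first class contains the functions of bounded variation on an interval. The other two contain the continuous piecewise affine functions, with $R$ depending on the function. The last row applies, for instance, to a piecewise affine control law with three inputs.
\end{example}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
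$d$ & $s$ & width $m$ & early-stopped GD & linear lower bound\\
\hline
$1$ & $1$ & $n^{2/3}$ & $n^{-2/3}$ & $n^{-1/2}$\\
$1$ & $2$ & $n^{2/5}$ & $n^{-4/5}$ & $n^{-3/4}$\\
$3$ & $2$ & $n^{6/7}$ & $n^{-4/7}$ & $n^{-1/2}$\\
\hline
\end{tabular}
\caption{Worst-case excess loss on $\mathcal B^s_1(R)$, up to logarithms}
\label{tab:ex}
\end{table}

\section{Final Remarks}
GD with early stopping can adapt both to the smoothness of a target and to the location of its irregularities. It needs no penalty during training and no validation set, and it can use far fewer neurons than samples.

The result depends on the initialization and on the scaling \eqref{eq:par}, which are not the defaults of common libraries. Because $\rho$ is large, the neurons barely change shape. The NTK evolves because training selects and amplifies some of them. With $\eta=n^{-C_0}$ the number of steps is polynomial, but we have not optimized its exponent or the logarithmic factors. We do not know whether the same rates hold for $p<1$, for $\rho$ of order one, or for ReLU networks without normalization.

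\begin{thebibliography}{99}
\bibitem{MCJF} D. Martin Xavier, L. Chamoin, J. Jerray and L. Fribourg, ``One-step early stopping strategy using neural tangent kernel theory and Rademacher complexity,'' arXiv:2411.18806, 2024.
\bibitem{JGH} A. Jacot, F. Gabriel and C. Hongler, ``Neural tangent kernel: Convergence and generalization in neural networks,'' \emph{NeurIPS}, 2018.
\bibitem{DJ} D. Donoho and I. Johnstone, ``Minimax estimation via wavelet shrinkage,'' \emph{Ann. Statist.}, vol. 26, 1998.
\bibitem{BMDP} A. Bemporad, M. Morari, V. Dua and E. Pistikopoulos, ``The explicit linear quadratic regulator for constrained systems,'' \emph{Automatica}, vol. 38, 2002.
\bibitem{Suzuki} T. Suzuki, ``Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces: Optimal rate and curse of dimensionality,'' \emph{ICLR}, 2019.
\bibitem{ZW} K. Zhang and Y.-X. Wang, ``Deep learning meets nonparametric regression: Are weight-decayed DNNs locally adaptive?'' \emph{ICLR}, 2023.
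\bibitem{RWY} G. Raskutti, M. Wainwright and B. Yu, ``Early stopping and non-parametric regression: An optimal data-dependent stopping rule,'' \emph{JMLR}, vol. 15, 2014.
\bibitem{NM23} M. Nguyen and N. M\"ucke, ``How many neurons do we need? A refined analysis for shallow networks trained with gradient descent,'' arXiv:2309.08044, 2023.
\bibitem{YL} Y. Yang and P. Li, ``Gradient descent finds over-parameterized neural networks with sharp generalization for nonparametric regression,'' arXiv:2411.02904, 2024.
\bibitem{ZWLYZ} J. Zhou, P. Wang, Y. Lei, Y. Ying and D.-X. Zhou, ``Optimal rates for generalization of gradient descent methods with deep neural networks,'' arXiv:2606.06764, 2026.
\bibitem{NM26} M. Nguyen and N. M\"ucke, ``A smoothed discrepancy principle for random feature methods and neural networks,'' arXiv:2609.21017, 2026.
\bibitem{HBBF} D. Hoang, B. Berret, O. Bruneau and L. Fribourg, ``A data-dependent early stopping rule using Rademacher complexity with L1-norm,'' arXiv:2608.24210, 2026.
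\bibitem{PN} R. Parhi and R. Nowak, ``Near-minimax optimal estimation with shallow ReLU neural networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, 2023.
\bibitem{BS} B. Banerjee and S. Sarkar, ``Training neural networks to be locally adaptive,'' arXiv:2611.22198, 2026.
\bibitem{SA} T. Suzuki and S. Akiyama, ``Benefit of deep learning with non-convex noisy gradient descent: Provable excess risk bound and superiority to kernel methods,'' \emph{ICLR}, 2021.
\bibitem{DLS} A. Damian, J. Lee and M. Soltanolkotabi, ``Neural networks can learn representations with gradient descent,'' \emph{COLT}, 2022.
\bibitem{QZSSW} D. Qiao, K. Zhang, E. Singh, D. Soudry and Y.-X. Wang, ``Stable minima cannot overfit in univariate ReLU networks: Generalization by large step sizes,'' \emph{NeurIPS}, 2024.
\bibitem{AW} E. Amid and M. Warmuth, ``Reparameterizing mirror descent as gradient descent,'' \emph{NeurIPS}, 2020.
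\bibitem{VKR} T. Va\v{s}kevi\v{c}ius, V. Kanade and P. Rebeschini, ``The statistical complexity of early-stopped mirror descent,'' \emph{NeurIPS}, 2020.
\bibitem{ORXYY} S. Osher, F. Ruan, J. Xiong, Y. Yao and W. Yin, ``Sparse recovery via differential inclusions,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 41, 2016.
\bibitem{Chizat} L. Chizat, ``Sparse optimization on measures with over-parameterized gradient descent,'' \emph{Math. Program.}, vol. 194, 2022.
\bibitem{DHL} A. Dalalyan, M. Hebiri and J. Lederer, ``On the prediction performance of the Lasso,'' \emph{Bernoulli}, vol. 23, 2017.
\bibitem{HR} T. Hangelbroek and A. Ron, ``Nonlinear approximation using Gaussian kernels,'' \emph{J. Funct. Anal.}, vol. 259, 2010.
\bibitem{JSW} K. Jetter, J. St\"ockler and J. Ward, ``Error estimates for scattered data interpolation on spheres,'' \emph{Math. Comp.}, vol. 68, 1999.
\bibitem{Stone} C. Stone, ``Optimal global rates of convergence for nonparametric regression,'' \emph{Ann. Statist.}, vol. 10, 1982.
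\bibitem{SK} T. Salimans and D. Kingma, ``Weight normalization: A simple reparameterization to accelerate training of deep neural networks,'' \emph{NeurIPS}, 2016.
\bibitem{GKKW} L. Gy\"orfi, M. Kohler, A. Krzy\.zak and H. Walk, \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\end{thebibliography}

\section{Appendix: Summary of Definitions}
Theorems~\ref{th:main} and~\ref{th:relu} both rest on the chain
\begin{equation}\label{eq:chain}
\begin{split}
\|\hat f-f^*\|_{\D}^2&\le CE_{\hat k}\le6CE_{k_j}\\
&\le C'\big(\|g_\beta-f^*\|_S^2+\nu_j^2+\theta_j\|\beta\|_\kappa\big),
\end{split}
\end{equation}
valid for all $j$ and $\beta$. Its ingredients are:
\begin{itemize}
\item the shape $g_r$, amplitude $c_r$ and cost $\kappa_r=1/c_r(0)$ of each neuron;
\item the total growth $G_k=\sum_rc_r(k)/c_r(0)$;
\item the numbers $\nu_j^2=\ell^2|I_j|/n$ and $\theta_j=\ell^2\lambda_j/\sqrt n$;
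\item the complexity $\Gamma_k=\min_j(\nu_j^2+\theta_jG_k)$;
\item the criterion $\Omega_k=L_S[f_k]+\Gamma_k$ and its unobserved counterpart $E_k=\|\bar f_k-f^*\|_S^2+\Gamma_k$.
\end{itemize}

\section{Appendix: Proof of Proposition~\ref{prop:stat}}\label{app:stat}
\emph{Proof of \eqref{eq:noise}.} Condition on the inputs. For an admissible model, let $\Pi$ be the orthogonal projection of $\R^n$ onto the span of $f^*$ and the $g_i$ with $i\in I$. For any fixed list of polynomially many vectors $e$, the sub-Gaussian tail bound gives w.h.p.
\[
|\ip{\bxi}{e}|\le C\|e\|_S\sqrt{\ell/n}
\]
for all of them. For each model, put in the list an orthonormal basis of the range of $\Pi$. Add the vectors $g_r-\Pi g_r$, which have norm at most $\lambda\kappa_r$. Since $g=\Pi g+\sum_r\beta_r(g_r-\Pi g_r)$, we get
\[
|\ip{\bxi}{g}|\le C\sqrt{\ell/n}\,\big(\sqrt{|I|+1}\,\|g\|_S+\lambda\|\beta\|_\kappa\big).
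\]
For large $n$, this implies \eqref{eq:noise}.

\emph{Proof of \eqref{eq:pop}.} We use the following consequence of \cite[Theorems 9.4, 9.5 and 11.2]{GKKW}. Fix a linear space of functions of dimension at most $D$, with $D\ge1$. With probability at least $1-e^{-t}$, all its elements $g$ satisfy
\begin{equation}\label{eq:vc}
\|\clip g-f^*\|_{\D}^2\le8\|g-f^*\|_S^2+C\,\frac{D\ell+t}{n}.
\end{equation}
There are at most $m^D$ spans of $D$ of the functions $g_r$. So w.h.p. \eqref{eq:vc} holds on all of them and for every $D$, with $t=CD\ell$.

We reduce to this case by Maurey's sampling argument. We may assume $A=\|\beta\|_\kappa>0$. Consider the random function that equals $A\operatorname{sign}(\beta_r)(g_r-g_r')/\kappa_r$ with probability $\kappa_r|\beta_r|/A$. Its mean is $g_\beta-\sum_r\beta_rg_r'$, and both its norms are at most $\lambda A$. Average $q=\lceil\sqrt n\lambda A\rceil$ independent copies and add $\sum_r\beta_rg_r'$. Some realization $g$ satisfies
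\[
\|g-g_\beta\|_S^2+\|g-g_\beta\|_{\D}^2\le2\lambda^2A^2/q\le\theta A.
\]
It lies in the span of at most $|I|+q$ of the $g_r$, and $(|I|+q)\ell/n\le C(\nu^2+\theta A)$. Apply \eqref{eq:vc} to $g$. Since clipping is $1$-Lipschitz, \eqref{eq:pop} follows. \qed

\section{Appendix: Proof of Proposition~\ref{prop:dyn}}\label{app:dyn}
Let $P=n^{\bar s+d+6}$. It bounds $m$, all the $\kappa_r$ and $h_j^{-2}$, and the training time $\eta\max_jk_j$. We write $O^*$ for a quantity bounded by $CP^{C_1}n^{-C_0}$, where $C_1$ is an absolute constant. Finitely many such estimates occur below. We choose $C_0$ so that all of them are at most $n^{-3}$.

Call step $k$ \emph{regular} if, for all $r$,
\[
c_r(k)\le P^4,\qquad\|\bw_r(k)-\bw_r(0)\|\le k\eta P^{10}.
\]
Step $0$ is regular.

\emph{One regular step.} For $\bz,\bu\in Q$, a Taylor expansion gives
\[
\rho^2\|\iota(\bz)-\iota(\bu)\|^2=\|\bz-\bu\|^2+O(\rho^{-2}).
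\]
In particular $\|\bx(\bz)-\bx(\bu)\|\le C/\rho$. For a neuron of level $j$,
\[
\bw_r(0)^\top\big(\bx(\bz)-\bx(\bu_r)\big)=-\frac{\rho^2\|\iota(\bz)-\iota(\bu_r)\|^2}{2h_j^2}.
\]
At a regular step, replacing $\bw_r(0)$ by $\bw_r(k)$ changes this by $O^*$. Hence $\tau=\bw_r(k)^\top\bx(\bz)$ satisfies
$e^\tau=\mu c_r(k)g_r(\bz)(1+O^*)$,
which is itself $O^*$. By \eqref{eq:tail}, both $\zeta'(\tau)/\mu$ and $(\zeta(\tau)-\zeta(-\infty))/\mu$ equal $c_r(k)g_r(\bz)(1+O^*)$. The constants $\zeta(-\infty)$ cancel in pairs, so $f_k=\bar f_k+O^*$.

It follows that $\|\by-f_k\|_S\le2P^5$, and that \eqref{eq:gd} moves $\bw_r$ by at most $4\eta P^9\le\eta P^{10}$. Take the inner product of this move with $\bx(\bu_r)$. Since $\bx(\bz_i)^\top\bx(\bu_r)=1+O^*$, we get
\begin{equation}\label{eq:log}
\log\frac{c_r(k+1)}{c_r(k)}=\eta\,c_r(k)\big(a_r\ip{\bv_k}{g_r}+O^*\big).
\end{equation}
Expanding the exponential, and using $\eta=O^*$, gives
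\begin{align}
\frac1{c_r(k+1)}&=\frac1{c_r(k)}-\eta\,a_r\ip{\bv_k}{g_r}+\eta\,O^*,\label{eq:inv}\\
\bv_{k+1}&=\bv_k-\eta\sum_rc_r(k)^2\ip{\bv_k}{g_r}\,g_r+\eta\,O^*.\label{eq:v}
\end{align}
The operator applied to $\bv_k$ in the sum in \eqref{eq:v} is positive semidefinite. Therefore $\|\bv_{k+1}\|_S^2\le\|\bv_k\|_S^2+\eta\,O^*$.

\emph{Summing the steps.} Suppose that all steps before $k$ are regular. Since $k\eta\le P$, the errors $\eta\,O^*$ add up to $O^*$. This gives \eqref{eq:mono}, and \eqref{eq:inv} gives
\begin{equation}\label{eq:sum}
1/c_r(k)=\kappa_r-a_r\ip{\bV_k}{g_r}+O^*.
\end{equation}
The left side is positive for both neurons of a pair. So $|\ip{\bV_k}{g_r}|\le\kappa_r+O^*$. As $\kappa_r\ge1$, this proves \eqref{eq:dual}, and also $\kappa_rc_r(k)\ge1/3$.

By \eqref{eq:log}, $c_r(k)\le2P^4$. Multiplying \eqref{eq:sum} by $c_r(k)$ and summing over $r$ therefore gives
\[
G_k=\ip{\bV_k}{\bar f_k}+m+O^*,
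\]
which proves \eqref{eq:norm}. Summing \eqref{eq:log} over neurons and steps gives
\[
\eta\sum_{l<k}\ip{\bv_l}{\bar f_l}=\sum_r\log\big(\kappa_rc_r(k)\big)+O^*\ge-2m,
\]
which is \eqref{eq:energy}.

Finally, \eqref{eq:mono} shows that $\|\bv_l\|_S\le n+1$ for $l\le k$. By \eqref{eq:norm},
\[
c_r(k)\le G_k\le P(n+1)(2n+1)+2m\le P^4.
\]
So step $k$ is regular too. By induction all steps are regular, and \eqref{eq:close} holds at each of them. \qed

\section{Appendix: Proof of Theorem~\ref{th:main}}\label{app:main}
Let $\gamma_j$ be the density of $\mathcal N(\boldsymbol0,h_j^2\boldsymbol I)$ on $\R^d$.

\begin{lemma}\label{lem:approx}
W.h.p. the centers have the following property. For every level $j$ and every integrable $\psi$ supported in $Q$, there is a vector $\beta$ supported on level $j$ such that
\[
\sum_r|\beta_r|\le2N_j\|\psi\|_{L^1},\qquad
\|g_\beta-\psi*\gamma_j\|_\infty\le\frac{\|\psi\|_{L^1}}n.
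\]
\end{lemma}
\begin{proof}
Let $q=\lceil\ell\rceil$. Cut $Q$ into cubes of side $h_j$, and each cube into cells of side $h_j/(4dq^2)$. A cell receives on average at least $c\ell^2$ centers of level $j$. So w.h.p. every cell, at every level, contains one.

Fix a cube $U$, and let $T$ be a polynomial of degree less than $q$. By Markov's inequality for polynomials, its partial derivatives on $U$ are at most $2q^2h_j^{-1}\sup_U|T|$. Hence $\sup_U|T|\le2\max_r|T(\bu_r)|$, where $r$ ranges over the neurons of level $j$ centered in $U$. By the Hahn--Banach theorem, there are numbers $b_r$, indexed by these neurons, such that
\[
\sum_r|b_r|\le2\int_U|\psi|,\qquad \sum_rb_rT(\bu_r)=\int_U\psi\,T
\]
for all such $T$.

For fixed $\bz$, take for $T$ the Taylor polynomial of $\bu\mapsto e^{-\|\bz-\bu\|^2/(2h_j^2)}$ at a point of $U$. By Fourier inversion, the $q$-th derivative of this function in a unit direction is at most $h_j^{-q}\,\E|\mathcal N(0,1)|^q\le h_j^{-q}\sqrt{q!}$. The remainder on $U$ is thus at most $d^{q/2}/\sqrt{q!}\le n^{-3}$. Put $\beta_r=(2\pi)^{-d/2}N_jb_r$ and sum over the cubes. The total error is at most $3N_jn^{-3}\|\psi\|_{L^1}$.
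\end{proof}

\emph{Decomposition of the target.} Let $F$ be an extension of $f^*$ as in the definition of $\mathcal B_p^s(R)$. Put $F_{j_0}=\varphi_{j_0}*F$, and $F_i=\Delta_iF$ for $i>j_0$. The spectrum of $F_i$ lies in the ball of radius $2/h_i$. Let $\chi$ be smooth, compactly supported, and equal to $1$ near the ball of radius $2$. Apply the Fourier multiplier $\chi(h_i\,\cdot)\,e^{h_i^2\|\cdot\|^2/2}$ to $F_i$, and call the result $\psi_i$. Then $F_i=\psi_i*\gamma_i$.

This multiplier is a convolution with a kernel whose $L^1$ norm does not depend on $i$. With $\alpha=s/d$, we obtain
\begin{equation}\label{eq:psi}
\|\psi_i\|_\infty\le C,\qquad\|\psi_i\|_{L^p(Q)}\lesssim N_i^{-\alpha}.
\end{equation}
For $i=j_0$, the second bound follows from the first, because $N_{j_0}\le(2\ell)^d$. The tail $F-\varphi_J*F$ is bounded by $C$, and its $L^p(Q)$ norm is at most $CN_J^{-\alpha}$.

Since $Q$ is bounded, these bounds persist when $p$ is decreased. We may thus assume $p\le2$. The squared $L^2(Q)$ norm of the tail is then at most $CN_J^{-\alpha p}\lesssim m^{-\alpha p}$.

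\emph{Choice of $j$ and $\beta$.} Let $N_*=n^{1/(2\alpha+1)}$, so that
\[
N_*/n=N_*^{-2\alpha}=n^{-2s/(2s+d)}.
\]
Let $j$ be as in the theorem. Then $N_j\le2^dN_*$, so $\nu_j^2\lesssim N_*/n$. For each level $i$, define the threshold
\[
t_i=\lambda_jK(N_i)\sqrt{N_i/n}.
\]
Apply Lemma~\ref{lem:approx} to the restriction of $\psi_i$ to $Q\cap\{|\psi_i|>t_i\}$, and let $\beta$ be the sum of the resulting vectors. By the definitions of $\kappa_r$ and $\theta_j$,
\[
\theta_j\|\beta\|_\kappa\le2\ell^2\sum_it_i\int_{Q\cap\{|\psi_i|>t_i\}}|\psi_i|.
\]
The part of $\psi_i$ outside $Q$ contributes at most $1/n$ to $F_i$ on $[0,1]^d$, because $h_i\le1/\ell$. For the part of $\psi_i$ on $Q$ below the threshold, convolution with $\gamma_i$ does not increase the $L^2$ norm. There are at most $C\ell$ levels, and the input density is bounded. Therefore
\begin{equation}\label{eq:levels}
\|g_\beta-f^*\|_{\D}^2+\theta_j\|\beta\|_\kappa\lesssim\frac1n+m^{-\alpha p}+\max_iM_i,
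\end{equation}
where $M_i=\int_Q\min(\psi_i^2,\,t_i|\psi_i|)$.

The function $g_\beta$ is independent of $S$, and it is bounded by $C\ell$ by \eqref{eq:psi} and Lemma~\ref{lem:approx}. Bernstein's inequality gives w.h.p.
\[
\|g_\beta-f^*\|_S^2\le2\|g_\beta-f^*\|_{\D}^2+C\ell^3/n.
\]
By \eqref{eq:chain} and \eqref{eq:levels}, it remains to prove $M_i\lesssim N_*/n+m^{-\alpha p}$.

\emph{Bound on each level.} From \eqref{eq:psi}, with the exponents $1$ and $p$,
\begin{equation}\label{eq:Mi}
M_i\lesssim\min\big(t_iN_i^{-\alpha},\ t_i^{2-p}N_i^{-\alpha p}\big).
\end{equation}
If $j=J$, then $t_i\le1/n$ and we are done. Otherwise $N_j\ge N_*$, and
\[
t_i\le\ell\,\frac{K(N_i)}{K(N_*)}\sqrt{\frac{N_i}n}.
\]

Suppose $\alpha\ge1/2$. The function $\Psi$ is concave, and its derivative at $1/(2\alpha+1)$ is $\alpha-1/2$. So $K(N)N^{1/2-\alpha}$ is largest at $N=N_*$. The first bound in \eqref{eq:Mi} gives
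\[
M_i\lesssim N_*^{1/2-\alpha}/\sqrt n=N_*/n.
\]

Suppose $\alpha<1/2$. Then $N_*>\sqrt n$, and $K$ is constant beyond $\sqrt n$. So $t_i\le\ell\sqrt{N_i/n}$ for all $i$. If $N_i\le N_*$, the first bound in \eqref{eq:Mi} again gives $N_*/n$. If $N_*<N_i\le n$, the second gives $(N_i/n)^{1-p/2}N_i^{-\alpha p}$. This is monotone in $N_i$. Its values at $N_*$ and at $n$ are $N_*/n$ and $n^{-\alpha p}\le m^{-\alpha p}$.

This proves \eqref{eq:main}. We have bounded $E_{k_j}$ on the way, so Theorem~\ref{th:omega} gives the same bound at step $k_j$. The events used hold together with probability at least $1-Cn^{-2}\ge1-1/n$. \qed

\section{Appendix: Proof of Proposition~\ref{prop:lin}}\label{app:lin}
Let $\mathcal E$ be the supremum in the statement. Taking $f^*=0$ gives $\E\sum_i\|\phi_i\|_{\D}^2\le\mathcal E$. Cut $[0,1]^d$ into cubes of side $h$, with $1/h$ an integer. One cube $U$ satisfies
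$\E\sum_{i:\bz_i\in U}\|\phi_i\|_{\D}^2\le\mathcal Eh^d$.

Let $f^*$ be a fixed smooth bump rescaled to $U$, with height $c\min(1,h^{s-d/p})$. It belongs to $\mathcal B_p^s(R)$, and $e=\|f^*\|_{\D}$ satisfies $e\ge ch^{s'}$. The mean of $\tilde f$ over the noise is $g=\sum_if^*(\bz_i)\phi_i$. Jensen's inequality gives $\E\|g-f^*\|_{\D}\le\sqrt{\mathcal E}$. The Cauchy--Schwarz inequality gives $\E\|g\|_{\D}\le e\sqrt{n\mathcal Eh^d}$. Hence $e\le\sqrt{\mathcal E}\,(1+e\sqrt{nh^d})$, and
\[
\mathcal E\ge\tfrac14\min\big(e^2,\ 1/(nh^d)\big).
\]
Take $h$ of order $n^{-1/(2s'+d)}$. \qed

\section{Appendix: Proof of Theorem~\ref{th:relu}}\label{app:relu}
Put $\bu_r=\bw_r(0)/\|\bw_r(0)\|$ and $g_r(\bx)=(\bu_r^\top\bx)_+$. We again have $\theta_jm\le1/n\le\nu_j^2$. To obtain \eqref{eq:chain}, it suffices to check Proposition~\ref{prop:dyn} and admissibility.

\emph{Dynamics.} The number $P$ of Section~\ref{app:dyn} still bounds $m$, the costs and the training time. W.h.p. all the $\|\bw_r(0)\|$ are at least $\rho/P$. At a regular step we then have $\bw_r(k)/\|\bw_r(k)\|=\bu_r+O^*$, so $f_k=\bar f_k+O^*$. The gradient with respect to $\bw_r$ is $O^*$, and the update of $b_r=\log c_r$ is \eqref{eq:log}. The rest of Section~\ref{app:dyn} applies unchanged.

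\emph{Approximation of one neuron.} Suppose that some of the $\bu_r$ meet every closed spherical cap of a small radius $\delta$. Then every unit vector $\bu$ lies in the convex cone generated by those within distance $2\delta$ of it. If not, some open hemisphere would contain $\bu$ and none of them. But such a hemisphere contains a closed cap of radius $\delta$ whose center is within $\delta$ of $\bu$, a contradiction.

So $\bu=\sum_r\beta_r\bu_r$ with $\beta_r\ge0$. Taking the inner product with $\bu$ gives $\sum_r\beta_r\le1/\cos(2\delta)\le2$. If $|\bu^\top\bx|>2\delta$, all the $\bu_r^\top\bx$ involved have the sign of $\bu^\top\bx$. Therefore
\begin{equation}\label{eq:slab}
\big|(\bu^\top\bx)_+-g_\beta(\bx)\big|\le C\delta\,\mathbb I\{|\bu^\top\bx|\le2\delta\}.
\end{equation}
The slab on the right has probability at most $C\delta$. So the error in $\|\cdot\|_{\D}$ is at most $C\delta^{3/2}$.

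\emph{Admissibility.} A cap of radius $\delta_j/2$ has uniform measure at least $c\ell^22^{-j}$. A union bound over a $\delta_j/2$-net shows that, w.h.p., the directions of $I_j$ meet every cap of radius $\delta_j$. Since $\delta_j\ge\ell^2/n$, Bernstein's inequality shows that, w.h.p., each slab $\{|\bu_r^\top\bx|\le2\delta_j\}$ contains at most $Cn\delta_j$ inputs. By \eqref{eq:slab}, all the models are admissible.

\emph{Choice of $j$ and $\beta$.} In the same way, w.h.p. the full set of directions meets every cap of radius $\delta=(2\ell^2/m)^{1/d}$. The function $f^*/R$ lies in the closed symmetric convex hull of the neurons $(\bu^\top\bx)_+$. By \eqref{eq:slab} and convexity, there is a $\beta$, independent of $S$, with
\[
\sum_r|\beta_r|\le2R,\qquad\|g_\beta-f^*\|_{\D}^2\le C\delta^3\lesssim m^{-3/d}.
\]
By Bernstein's inequality, $\|g_\beta-f^*\|_S^2\lesssim m^{-3/d}+1/n$ w.h.p. Now \eqref{eq:chain} gives, for every $j$,
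\[
\|\hat f-f^*\|_{\D}^2\lesssim m^{-3/d}+\frac{2^j}n+\frac{2^{-3j/(2d)}}{\sqrt n}.
\]
Take the largest $j$ with $2^j\le\min(m/2,\,n^{d/(2d+3)})$. The second term is at most $n^{-(d+3)/(2d+3)}$. The third is at most a constant times this quantity if $m/2\ge n^{d/(2d+3)}$, and at most $C(m^{-3/d}+1/n)$ otherwise. \qed

\end{document}
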